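# Noise Schedules for Gaussian Mixtures with Any Number of Modes and Any Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Aranguri, Biroli, Mézard and Vanden-Eijnden showed that a time dilation lets the Euler-discretized probability flow ODE recover the weight and the variance of a two-mode Gaussian mixture in $\Theta_d(1)$ steps, in an iterated limit. We prove a non-asymptotic result for the whole distribution and for any number of modes. For every mixture of $K$ Gaussians with covariance $\sigma^2\mathrm{Id}$, some noise schedule reaches total variation error $\varepsilon$ in $O(K\log K/\varepsilon)$ steps, whatever the dimension, the weights and the distances between the means. The dependence on $K$ is optimal up to the logarithm: some mixtures require $K/4$ steps under every monotone schedule that does not overshoot. For two modes and a fixed accuracy, the best piecewise linear dilation of the variance-matched interpolant takes $\log^*d+O(1)$ steps, so the constant bound needs a further kind of step. We also obtain a dimension-free total variation guarantee for the Curie–Weiss model.

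## 1 Introduction

A flow-based generative model turns Gaussian noise into data by integrating an ODE, and its cost is the number of integration steps. On multimodal data, a trajectory chooses its mode in a short range of noise levels, called the speciation transition [5]. A noise schedule that steps over this range gives the modes the wrong weights.

Aranguri et al. [4] studied this effect, with the exact velocity field, for

$$p\,\mathcal N(r,\sigma^2\mathrm{Id})+(1-p)\,\mathcal N(-r,\sigma^2\mathrm{Id}),\qquad |r|^2=d. \tag{1}$$

Their Theorems 1 and 2 give time dilations of the variance preserving (VP) and variance exploding (VE) interpolants that recover $p$ and $\sigma^2$. One first sends $d\to\infty$, then the step size to zero, and then a dilation parameter to infinity. The argument rests on the one-dimensional structure of (1) and gives no rate.

A general mixture can have many transitions, at unrelated scales and in interacting directions. We determine its cost up to a logarithmic factor, measuring the error in total variation (TV) on $\mathbb R^d$.

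- Every mixture with $K$ components can be sampled in $O(K\log K/\varepsilon)$ Euler steps. The constant is absolute. For (1) this is $O(1/\varepsilon)$, whereas the two dilated interpolants in the main theorems of [4] need order $\sqrt d$ steps in TV.
- Some mixtures require $K/4$ steps, even if the schedule is tuned to the mixture. Piecewise linear dilations of the variance-matched interpolant require order $K/\varepsilon$ steps.
- For (1), the optimal number of steps among those dilations has order $1/\varepsilon+\log^*d$.
- The Curie–Weiss (CW) model of [4] can be sampled in TV with $O(\varepsilon^{-1}\log(2/\varepsilon))$ steps, uniformly in large $d$.

## 2 Related work

Chen, Vanden-Eijnden and Xu [6] continue the study of [4]. They choose schedules for Gaussians and two-mode mixtures by minimizing an averaged Lipschitz constant of the drift. We bound the error of the output directly.

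Li, Cai and Wei [11] prove that $N$ steps of the stochastic DDPM sampler have TV error $O(\log^2(KN)\log^2N/N)$, provided the means are polynomially bounded in $N$. Aghapour and Bayraktar [1] obtain bounds for stochastic samplers in terms of the entropy or mutual information of the component label, with a logarithmic factor for the range of scales. See also [2, 15]. For the deterministic DDIM sampler, Liang, Huang and Chen [14] prove a rate $k\log^3N/N$ for polynomially bounded data of intrinsic dimension $k$. Gatmiry, Chen and Salim [7] use a different solver, whose cost is polylogarithmic in $1/\varepsilon$ and polynomial in the radius of the means divided by $\sigma$. The step counts in [1, 7, 11, 14] grow without bound as the means move apart, while that of Theorem 1(a) does not. Our Theorem 2 is a deterministic counterpart of the bounds in [1].

Wainwright [18] is closest to our upper bound. He controls the KL error of a stochastic Euler scheme by the denoising error, allocates steps by a square-root rule, and obtains logarithmic-to-constant improvements for simple mixtures. We use the same allocation idea. What we add is a one-step bound for the ODE, a bound on the resulting complexity that is uniform over all $K$-component mixtures, and a step that crosses an arbitrarily long gap between scales. To our knowledge, no step count depending only on $K$ and $\varepsilon$ was known for general mixtures. Comparing densities by a change of variables follows [12, 14]. Nested nets are a standard tool in metric geometry [9].

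Xun and Price [19] prove query lower bounds for samplers with inexact scores, and Jiao et al. [10] bound the convergence order of DDIM on a Gaussian. Our lower bound in $K$ concerns Euler's method with the exact velocity and a schedule chosen with full knowledge of the target.

## 3 Results

### 3.1 Set up

Let $\nu$ be a probability measure on $\mathbb R^d$ with bounded support. The data are $a=\xi+\sigma z'$, where $\xi\sim\nu$ and $z'$ is an independent standard Gaussian. Their law is $\mu=\nu*\mathcal N(0,\sigma^2\mathrm{Id})$. We take $\sigma>0$ except for the CW model. Unless stated otherwise, $c$ and $C$ are positive absolute constants. We write $\log^*x$ for the least $n\ge0$ such that $n$ applications of $\exp$ to $1$ give at least $x$.

A *schedule* is a pair of continuous functions $\alpha,\beta$ on $[0,1]$ with right derivatives on $[0,1)$. We require that $\alpha$ is nonincreasing and positive on $[0,1)$, that $\beta$ is nondecreasing, and that $\alpha(1)=\beta(0)=0$ and $\beta(1)=1$. The stochastic interpolant and its velocity field [3] are

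$$I_t=\alpha(t)z+\beta(t)a,\qquad b_t(x)=\mathbb E[\dot I_t\mid I_t=x],$$

where $z$ is another independent standard Gaussian. As in [4], the sampler is Euler's method on a uniform grid:

$$X_0\sim\mathcal N(0,\alpha(0)^2\mathrm{Id}),\qquad X_{k+1}=X_k+\tfrac1N\,b_{k/N}(X_k),\qquad 0\le k<N. \tag{2}$$

Its *error* is the TV distance between the law of $X_N$ and $\mu$.

A schedule is *admissible* if $\alpha(k/N)+\dot\alpha(k/N)/N\ge0$ for all $k<N$. This says that no step extrapolates the noise amplitude below zero. A schedule is *smooth* if $\alpha,\beta\in C^\infty([0,1])$ and $\dot\alpha<0<\dot\beta$.

A *dilation* is an increasing bijection $\tau$ of $[0,1]$ that is linear between grid points. For even $N$, the dilated VP and VE interpolants of [4] have the form $\alpha=\alpha(0)(1-\tau)$, $\beta=\tau$. All schedules of this form are admissible, but they lose a little variance in each coordinate.

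**Proposition 1 (Linear interpolants fail in TV).** *Let $\alpha=\alpha(0)(1-\tau)$ and $\beta=\tau$, for any $\alpha(0)>0$ and any dilation $\tau$. The projection of $X_N$ orthogonal to the span of $\operatorname{supp}\nu$ is a centered isotropic Gaussian with standard deviation at most $\sigma e^{-\pi^2/(8N)}$. For (1), the error therefore tends to $1$ if $N=o(\sqrt d)$.*

This calculation is known for a single Gaussian [16]. It motivates the following choice of interpolant.

### 3.2 Time dilated interpolants

**Matched Variance Preserving.** The *dilated matched VP* schedule is

$$\alpha=\sigma\sqrt{1-\tau^2},\qquad\beta=\tau .$$

It is admissible, and it keeps the variance of each mode equal to $\sigma^2$. For $\sigma=1$ it appears in the appendix of [4] and in [6].

**Theorem 1 (The number of steps depends only on $K$ and $\varepsilon$).** *Let $\nu$ have at most $K$ atoms, where $K\ge2$, and let $\varepsilon\in(0,1)$.*

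*(a) There is a smooth admissible schedule with error at most $\varepsilon$ and*
$$N\le \frac{CK\log K}{\varepsilon}.$$

*(b) If $\Delta$ is the diameter of the set of atoms, there is a dilated matched VP schedule with error at most $\varepsilon$ and*
$$N\le \frac{CK\log K}{\varepsilon}+(K-1)\log^*(\Delta/\sigma).$$

*In both cases, the projection of $X_N$ orthogonal to the span of the atoms has exactly the right law.*

For (1), part (a) reproduces the probability of every event to within $\varepsilon$ in $O(1/\varepsilon)$ steps. This holds at every finite $d$, uniformly in $p$ and $\sigma$.

The schedules of Theorem 1 depend on $\varepsilon$ and on the target. If only $\sigma$ and a variance bound are known, a logarithm of the scale suffices.

**Theorem 2 (One dilation for all mixtures of a given size).** *Let $V>0$, $L=\lceil\log_2(1+\sqrt V/\sigma)\rceil$ and $N=n(L+1)$ with $n\ge1$. Let $\tau$ interpolate linearly between $\tau(0)=0$ and the values $\tau(i/(L+1))=2^{i-1-L}$, $1\le i\le L+1$. For every $\nu$ with $\mathbb E|\xi-\mathbb E\xi|^2\le V$, the dilated matched VP schedule has error at most*
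$$\frac{2+7\,I(\xi;a)}{n}.$$
*Here $I(\xi;a)$ is the mutual information, which is at most $\log K$ if $\nu$ has $K$ atoms.*

**Lower bounds.** The next theorem uses the normalization of [4], in which the means have norm $\sqrt d$.

**Theorem 3 (Each transition costs a step).** *There are absolute constants $\varepsilon_0,c,C>0$ with the following property. Let $K\ge2$ be even, $0<\varepsilon\le\varepsilon_0$ and $d\ge(2^K/\varepsilon)^C$. There is a mixture with $\sigma=1$ and $K$ equally weighted means of norm $\sqrt d$ such that:*

*(a) every admissible schedule with error at most $\varepsilon$ has $N\ge K/4$;*

*(b) every dilated matched VP schedule with error at most $\varepsilon$ has $N\ge cK/\varepsilon$.*

Take $d\ge2$ and consider all mixtures with $\sigma=1$ and at most $K$ means of norm $\sqrt d$. By Theorems 1–3, the worst-case number of steps of the best admissible schedule at accuracy $\varepsilon_0$ lies between

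$$c\min(K,\log d)\qquad\text{and}\qquad C\min(K,\log d)\log K.$$

So the $\Theta_d(1)$ phenomenon of [4] holds uniformly over this class exactly when $K$ stays bounded.

For two modes, Theorem 1(b) is sharp, including its iterated logarithm.

**Theorem 4 (The best dilation for two modes).** *Fix $p\in(0,1)$ and $\sigma>0$. Let $N^*$ be the least number of steps with which a dilated matched VP schedule has error at most $\varepsilon$ on (1). For $d\ge\sigma^2$ and $\varepsilon\le1/10$,*
$$\max\{c/\varepsilon,\ \log^*d-C\}\le N^*\le\log^*d+C/\varepsilon,$$
*where $c,C$ depend only on $p,\sigma$.*

We do not know whether the factor $\log K$ in Theorem 1 is needed. Our lower bounds of order $1/\varepsilon$ cover only matched VP dilations. All results assume the exact velocity field.

### 3.3 Connection with score-based diffusion models

For $s\ge0$, let $p_s$ be the law of $Y_s=s\xi+z$, and set

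$$D_s(y)=\mathbb E[\xi\mid Y_s=y],\qquad M(s)=\mathbb E|\xi-D_s(Y_s)|^2 .$$

The function $M$ is nonincreasing. Since $p_0$ is standard Gaussian and $\sigma Y_{1/\sigma}\sim\mu$, sampling means passing from level $0$ to level $1/\sigma$. We use two maps from a level $u$ to a level $u'>u$:

$$\begin{aligned}
\text{ordinary step:}&\quad y\mapsto y+(u'-u)\,D_u(y),\\
\text{look-ahead step }(u>0)\text{:}&\quad y\mapsto y+(u'-u)\,D_s(sy/u),\qquad s=\sqrt{uu'} .
\end{aligned}$$

In the variable $y/u$, an ordinary step is a DDIM step [17] for $\nu$. A dilated matched VP schedule performs only ordinary steps. A look-ahead step queries the denoiser at noise level $1/\sqrt{uu'}$, although the state has noise level $1/u$. Shifted evaluation times have been used for other purposes in [10, 13]. Lemma 2 shows that both maps are instances of (2), so only the schedule changes.

After a transition, the posterior still gives a small weight to the wrong modes. A long ordinary step multiplies this weight by its length, which is the source of $\log^*d$. In a look-ahead step the wrong weights decay exponentially in the length, so one step crosses any gap between transitions.

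### 3.4 Curie–Weiss distribution

In the CW model of [4], a sign $\zeta$ equals $+1$ with probability $p\in(0,1)$. Given $\zeta$, the spins $a_i\in\{\pm1\}$ are independent with mean $\zeta m$, where $m\in(0,1)$. Theorem 3 of [4] identifies the limiting magnetization and the law of one spin. We control all spins jointly.

**Theorem 5 (The joint law of the spins).** *There is a constant $C_m$, depending only on $m$, with the following property. For $\varepsilon\in(0,1)$ and $d\ge C_m\log(2/\varepsilon)$, some smooth admissible schedule with $N\le C_m\varepsilon^{-1}\log(2/\varepsilon)$ makes the coordinatewise sign vector $\operatorname{sgn}(X_N)$ $\varepsilon$-close in TV to the CW distribution.*

## A General results

Throughout, $Z$ is a standard normal variable, with density $\phi$ and distribution function $\Phi$. We write

$$\alpha_k=\alpha(k/N),\qquad\tilde\alpha_k=\alpha_k+\dot\alpha(k/N)/N,$$

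define $\beta_k,\tilde\beta_k$ in the same way, and put $\rho_k=(\alpha_k^2+\sigma^2\beta_k^2)^{1/2}$. Lemmas 1 and 2 allow $\sigma=0$.

**Lemma 1.** *The update (2) is $X_{k+1}=A_kX_k+B_kD_{\beta_k/\rho_k}(X_k/\rho_k)$, where*
$$A_k=\frac{\alpha_k\tilde\alpha_k+\sigma^2\beta_k\tilde\beta_k}{\rho_k^2},\qquad B_k=\tilde\beta_k-A_k\beta_k=\frac{\alpha_k(\alpha_k\tilde\beta_k-\tilde\alpha_k\beta_k)}{\rho_k^2}.$$
*For an admissible schedule, $A_k,B_k\ge0$.*

*Proof.* Write $I=I_{k/N}$. The update is $x\mapsto\mathbb E[\tilde\alpha_kz+\tilde\beta_k(\xi+\sigma z')\mid I=x]$. Given $(I,\xi)$, the means of $z$ and $z'$ are $\alpha_k(I-\beta_k\xi)/\rho_k^2$ and $\sigma\beta_k(I-\beta_k\xi)/\rho_k^2$. Also $\mathbb E[\xi\mid I=x]=D_{\beta_k/\rho_k}(x/\rho_k)$. Substituting gives the formula. The signs follow from $0\le\tilde\alpha_k\le\alpha_k$ and $\tilde\beta_k\ge\beta_k\ge0$. ∎

For a dilated matched VP schedule, $\rho_k=\sigma$, $\tilde\beta_k=\beta_{k+1}$ and $\tilde\alpha_k=\sigma^2(1-\beta_k\beta_{k+1})/\alpha_k\ge0$, so $A_k=1$. Hence $X_k/\sigma$ follows ordinary steps through the levels $u_k=\tau(k/N)/\sigma$. Every increasing sequence of levels from $0$ to $1/\sigma$ arises in this way.

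**Lemma 2.** *Let $0=u_0<\dots<u_N$ and $0=s_0<\dots<s_{N-1}$ satisfy $\sigma^2s_k^2\le u_k/u_{k+1}$. Let $y_0\sim p_0$, $y_1=y_0+u_1\mathbb E\xi$ and*
$$y_{k+1}=y_k+(u_{k+1}-u_k)\,D_{s_k}(s_ky_k/u_k),\qquad1\le k<N.$$
*There is a smooth admissible schedule for which $X_N$ has the law of $y_N/u_N$.*

*Proof.* For $q>1$, set $\beta_0=0$, $\beta_k=q^{k-N}$ for $1\le k\le N$, and $\tilde\beta_k=\beta_{k+1}$. For $1\le k<N$, set

$$\alpha_k=\beta_k\sqrt{s_k^{-2}-\sigma^2},\qquad\tilde\alpha_k=q\,\alpha_k\,\frac{u_k/u_{k+1}-\sigma^2s_k^2}{1-\sigma^2s_k^2}.$$

Set $\alpha_N=0$ and $\tilde\alpha_0=\beta_1/u_1$, and choose $\alpha_0>\max(\tilde\alpha_0,\alpha_1)$.

For $q$ close to $1$, the $\alpha_k$ decrease strictly and $0\le\tilde\alpha_k<\alpha_k$. These data come from a smooth schedule: choose $-\dot\alpha$ and $\dot\beta$ to be positive smooth functions with the prescribed values at grid points and the prescribed integrals between them.

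Take $X_0=\alpha_0y_0$. Lemma 1 gives $X_1=(\beta_1/u_1)y_1$. For $k\ge1$ we have $\rho_k=\beta_k/s_k$, $A_k=qu_k/u_{k+1}$ and $B_k=\beta_{k+1}(1-u_k/u_{k+1})$. By induction $X_k=(\beta_k/u_k)y_k$, and $\beta_N=1$. ∎

If $u_N=1/\sigma$ and each $s_k$ is $u_k$ or $\sqrt{u_ku_{k+1}}$, the hypotheses of Lemma 2 hold. So every sequence of ordinary and look-ahead steps from $0$ to $1/\sigma$ is realized by a schedule.

The *cost* of a step $T$ from $u$ to $u'$ is $\mathrm{TV}(T_\#p_u,p_{u'})$. Pushforward does not increase TV, so the error of the sampler is at most the sum of the costs.

Both kinds of step have the form $T=\mathrm{id}+hG$, where $h=u'-u$ and $\nabla G$ is a nonnegative multiple of a covariance matrix. Thus $T$ is the gradient of a smooth strongly convex function, and is a diffeomorphism. Changing variables shows that its cost is $\mathbb E(1-\varrho(Y_u))_+$, where $\varrho(y)=p_{u'}(Ty)\det\nabla T(y)/p_u(y)$. Since $TY_u-u'\xi=z-h(\xi-G(Y_u))$,

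$$\varrho(Y_u)=\det(\mathrm{Id}+h\nabla G)\;\mathbb E[e^W\mid Y_u],\qquad W=h\,z\cdot(\xi-G)-\tfrac{h^2}2|\xi-G|^2, \tag{3}$$

with $G$ and $\nabla G$ evaluated at $Y_u$.

**Lemma 3.** *For all $u\ge0$ and $h>0$, the ordinary step from $u$ to $u+h$ costs at most*
$$\tfrac12h^2M(u)+hu\,\big(M(u)-M(u+h)\big).$$

*Proof.* Let $\Sigma=\mathrm{Cov}(\xi\mid Y_u)$, so that $\nabla D_u=u\Sigma$. Let $\lambda_i\ge0$ be the eigenvalues of $hu\Sigma$. Since $z=Y_u-u\xi$, we have $\mathbb E[W\mid Y_u]=-(hu+h^2/2)\operatorname{tr}\Sigma$. Jensen's inequality in (3) gives

$$\varrho\ge e^{-h^2\operatorname{tr}\Sigma/2}\prod_i(1+\lambda_i)e^{-\lambda_i}.$$

Each factor lies in $[0,1]$. The inequality $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$ gives $1-(1+\lambda)e^{-\lambda}\le\lambda^2/(1+\lambda)$. Hence

$$(1-\varrho)_+\le\tfrac12h^2\operatorname{tr}\Sigma+\sum_i\frac{\lambda_i^2}{1+\lambda_i}.$$

Put $g=(u+h)^2-u^2\ge hu$. For estimating $\xi$, observing $Y_{u+h}$ is equivalent to observing both $Y_u$ and $\sqrt g\,\xi+z''$, with $z''$ an independent standard Gaussian. Given $Y_u$, the best affine estimator based on the second observation has squared error $\operatorname{tr}\Sigma(\mathrm{Id}+g\Sigma)^{-1}$. Therefore $M(u+h)\le\mathbb E\operatorname{tr}\Sigma(\mathrm{Id}+hu\Sigma)^{-1}$. Since $M(u)=\mathbb E\operatorname{tr}\Sigma$,

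$$hu\,(M(u)-M(u+h))\ge\mathbb E\sum_i\frac{\lambda_i^2}{1+\lambda_i}.$$

Combining the last two displays proves the lemma. ∎

The second terms telescope over consecutive steps. Since $M$ is nonincreasing, $n$ equal ordinary steps have total cost at most

$$\frac{3u^2M(0)}{2n}\ \text{ on }[0,u],\qquad\qquad\frac{5u^2M(u)}{2n}\ \text{ on }[u,2u]. \tag{4}$$

Lemma 3 also shows that a single ordinary step from $s$ to $s'$ costs at most

$$\tfrac12(s'^2-s^2)M(s). \tag{5}$$

**Lemma 4.** *Let $\nu=\sum_{i=1}^K\pi_i\delta_{\xi_i}$ with all $\pi_i>0$. Let $0<u<u'$ and $0<\eta\le1$. Suppose that each pair of atoms is either near, meaning $u'|\xi_i-\xi_j|\le\eta$, or far, meaning $u|\xi_i-\xi_j|\ge1/\eta$. Then the look-ahead step from $u$ to $u'$ costs at most $CK\eta$.*

*Proof.* The determinant in (3) is at least $1$, so the cost is at most $\mathbb E\min(1,|W|)$.

Condition on $\xi=\xi_j$ and put $d_i=\xi_i-\xi_j$. Then $G(Y_u)=\sum_iq_i\xi_i$, where the probabilities $q_i$ are proportional to $\pi_i\exp\big(u'(Y_u\cdot\xi_i-u|\xi_i|^2/2)\big)$. Comparing with the $j$th weight, and using convexity, we get

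$$q_i\le\frac{\pi_i}{\pi_j}\,e^{u'(z\cdot d_i-u|d_i|^2/2)},\qquad|W|\le\sum_iq_i\Big(u'|z\cdot d_i|+\tfrac12u'^2|d_i|^2\Big).$$

The atoms near $\xi_j$ contribute at most $2K\eta$ to the expectation of this sum.

Outside an event of probability at most $Ke^{-1/(32\eta^2)}$, every far atom satisfies $|z\cdot d_i|\le u|d_i|^2/4$. With $t=u'|d_i|$, its term is then at most

$$(\pi_i/\pi_j)\,t^2e^{-t/(4\eta)}\le9\eta^2\pi_i/\pi_j.$$

Sum over $i$ and average over $j$ with weights $\pi_j$. The cost is at most $2K\eta+Ke^{-1/(32\eta^2)}+9K\eta^2\le CK\eta$. ∎

The last general result measures how far Euler's method lags behind the two-mode flow.

**Lemma 5.** *Let $\theta\ge0$ and $T\ge1$. Let $0=t_0<\dots<t_N=T$ have $n'$ points in $(1/2,1)$. Define*
$$\dot x=\tanh(\theta+tx),\qquad v_{k+1}=v_k+(t_{k+1}-t_k)\tanh(\theta+t_kv_k),\qquad x(0)=v_0=1.$$
*Then $T\le x(T)\le T+1$, and $E=x(T)-v_N$ satisfies*
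$$E\ge\frac{\operatorname{sech}^2(\theta+2)}{8(n'+1)},\qquad E\ge(t_{k+1}-t_k)\,e^{-2\theta-2t_k(1+t_k)}-1\quad\text{for every }k<N.$$

*Proof.* We have $1\le x(t)\le1+t$, and $\dot x$ is increasing. Also $\dot x\ge\tanh t$, so $\int_0^\infty(1-\dot x)\,dt\le\log2<1$. This gives the bounds on $x(T)$.

By induction, $v_k\le x(t_k)$ and $v_{k+1}-v_k\le(t_{k+1}-t_k)\dot x(t_k)$. Hence

$$E\ge\sum_k\int_{t_k}^{t_{k+1}}\big(\dot x(t)-\dot x(t_k)\big)\,dt,$$

and every term is nonnegative.

On $[1/2,1]$ we have $\ddot x\ge\operatorname{sech}^2(\theta+2)$. The grid cuts this interval into $n'+1$ pieces, whose squared lengths sum to at least $1/(4(n'+1))$. This proves the first bound.

The $k$th term is at least $(t_{k+1}-t_k)(1-\dot x(t_k))-1$. Since $1-\tanh y\ge e^{-2y}$ for $y\ge0$, the second bound follows. ∎

When $e^{2\theta}=p/(1-p)$, the ODE in Lemma 5 is the probability flow of $Z+t\zeta$, where $\zeta=\pm1$ and $\mathbb P(\zeta=1)=p$. Its flow map is increasing and carries $\mathcal N(0,1)$ to $p\,\mathcal N(T,1)+(1-p)\,\mathcal N(-T,1)$. For $\theta=0$ the map is odd.

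## B Linear interpolants fail in total variation

*Proof of Proposition 1.* Here $\tilde\alpha_k=\alpha_{k+1}$ and $\tilde\beta_k=\beta_{k+1}$. Let $\omega_k$ be the polar angle of $(\alpha_k,\sigma\beta_k)$. It increases from $0$ to $\pi/2$, and Lemma 1 gives $A_k=(\rho_{k+1}/\rho_k)\cos(\omega_{k+1}-\omega_k)$.

Step $k$ multiplies the orthogonal projection by $A_k$. Its final standard deviation is therefore

$$\sigma\prod_k\cos(\omega_{k+1}-\omega_k)\le\sigma\exp\Big(-\tfrac12\sum_k(\omega_{k+1}-\omega_k)^2\Big)\le\sigma e^{-\pi^2/(8N)}.$$

For (1), the squared norm of this projection has relative fluctuations $O(d^{-1/2})$ under both laws. If $N=o(\sqrt d)$, Chebyshev's inequality separates the two laws with probability tending to $1$. ∎

## C A mixture with $K$ components has $K-1$ scales

The next lemma assigns $K-1$ length scales to the mixture. Its main point is that the $j$th scale involves mass at most $1/(j+1)$, for all weights and all geometries.

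**Lemma 6.** *Let $\nu$ have exactly $K\ge2$ atoms, with diameter $\Delta$. There are $\ell_1,\dots,\ell_{K-1}\in(0,2\Delta]$ such that every distance between distinct atoms lies in some interval $[\ell_j/8,16\ell_j]$, and*
$$M(s)\le C\sum_{j=1}^{K-1}\ell_j^2\min\Big\{\frac1{j+1},\,e^{-cs^2\ell_j^2}\Big\}\qquad(s\ge0). \tag{6}$$
*Consequently,*
$$\int_0^\infty\sqrt{M(s)}\,ds\le C\sqrt{K\log K}. \tag{7}$$

*Proof.* **Nested nets.** We construct sets of atoms $S_n\supseteq S_{n+1}$ for $n\in\mathbb Z$. Each $x\in S_n$ owns a cell of atoms, of mass $w_n(x)$, and these cells partition the support. For very negative $n$, the set $S_n$ contains all atoms and the cells are singletons.

At stage $n$, scan $S_{n-1}$ in order of decreasing $w_{n-1}$. Keep a point if its distance from all points already kept exceeds $2^n$. Otherwise discard it, and merge its cell into that of a kept point within distance $2^n$. The kept points form $S_n$. They are more than $2^n$ apart, and each cell lies within $2^{n+1}$ of its owner.

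Exactly $K-1$ points are ever discarded. If $x$ is discarded at stage $n$, put $\ell(x)=2^n$ and $\omega(x)=w_{n-1}(x)$. Since $S_{n-1}$ contains two points more than $2^{n-1}$ apart, $\ell(x)\le2\Delta$.

**Masses.** Fix $t>0$, and call a merger heavy if the discarded cell has mass at least $t$. By the scanning order, the receiving cell then also has mass at least $t$. We claim that a cell built using $i\ge1$ heavy mergers has mass at least $(i+1)t$.

This follows by induction. In a heavy merger of cells with counts $i_1,i_2\ge0$, the two masses are at least $(i_1+1)t$ and $(i_2+1)t$, and the new count is $i_1+i_2+1$. In any other merger the discarded cell has mass below $t$, and hence count zero.

The total mass is $1$, so the $j$th largest value of $\omega$ is at most $1/(j+1)$. Number the discarded points in this order, and let $\ell_j$ be their lengths.

**Confusion between cells.** Let $\xi'$ be a conditionally independent copy of $\xi$ given $Y_s$. Then $M(s)=\frac12\mathbb E|\xi-\xi'|^2$. Call $x'\in S_n$ a *partner* of $x\in S_n$ if

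$$12\cdot2^n\le|x-x'|\le36\cdot2^n\qquad\text{and}\qquad w_n(x')\ge w_n(x).$$

Let $U_n$ be the set of points that have a partner. If two atoms are at distance in $[16\cdot2^n,32\cdot2^n)$, then one of their owners in $S_n$ is a partner of the other.

Let $x'$ be a partner of $x$. Let $f,f'$ be the densities of $Y_s$ conditioned on $\xi$ lying in their respective cells. These cells lie on opposite sides of the hyperplane bisecting $x$ and $x'$, each at distance at least $4\cdot2^n$ from it. So $\int\min(f,f')\le2\Phi(-4s2^n)\le e^{-8s^24^n}$. Since $p_s\ge\max(w_n(x)f,\,w_n(x')f')$,

$$\mathbb P(\xi\in\text{cell of }x,\ \xi'\in\text{cell of }x')=\int\frac{w_n(x)f\;w_n(x')f'}{p_s}\le w_n(x')\,e^{-8s^24^n}.$$

The sum of these probabilities over all partners $x'$ is at most $e^{-8s^24^n}$, and it is also at most $w_n(x)$. By the symmetry between $\xi$ and $\xi'$,

$$M(s)\le2^{10}\sum_n4^n\sum_{x\in U_n}\min\{w_n(x),\,e^{-8s^24^n}\}. \tag{8}$$

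**Charging.** If $x\in U_n$ is not in $S_{n+7}$, charge it to itself. Otherwise charge it to one of its partners. That partner is not in $S_{n+7}$, because points of $S_{n+7}$ are more than $128\cdot2^n$ apart. For the same reason, at most one point of $S_{n+7}$ lies within $36\cdot2^n$ of any given point. So each point receives at most two charges for each $n$.

If $x$ is charged to $y$, then $y\in S_n\setminus S_{n+7}$. Hence

$$2^{n+1}\le\ell(y)\le2^{n+7},\qquad\omega(y)\ge w_n(y)\ge w_n(x).$$

In particular, $y$ is charged for at most seven values of $n$. Substituting in (8) proves (6), with $c=2^{-11}$.

A distance in $[16\cdot2^n,32\cdot2^n)$ makes $U_n$ nonempty, so some $y$ is charged at this $n$. The distance then lies in $[\ell(y)/8,16\ell(y)]$.

Finally, take square roots in (6) term by term and substitute $t=s\ell_j$:

$$\int_0^\infty\sqrt M\le C\sum_{j<K}\int_0^\infty\min\{(j+1)^{-1/2},e^{-ct^2/2}\}\,dt\le C\sum_{j<K}\sqrt{\frac{\log(j+1)}{j+1}}\le C\sqrt{K\log K}.\qquad∎$$

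## D Dilated interpolants capture the whole mixture

*Proof of Theorem 1.* If $\nu$ has one atom, one ordinary step is exact. So we may assume that it has exactly $K\ge2$ atoms. Let $\eta=\varepsilon/(C_1K^2)$, where $C_1$ is a large absolute constant.

Divide $(0,1/\sigma]$ into blocks $[x_i,2x_i]$, where $x_i=2^{-i}/\sigma$ and $i\ge1$. Call a block *active* if it meets one of the windows

$$\big[\eta/(16\ell_j),\ 8/(\eta\ell_j)\big],\qquad1\le j<K.$$

Each window meets $O(\log(1/\eta))$ consecutive blocks. Hence there are $O(K\log(K/\varepsilon))$ active blocks. The other blocks form an initial interval starting at $0$ and at most $K-1$ further intervals, which we call gaps.

**Active blocks.** Put $a_i=x_i\sqrt{M(x_i)}>0$ and $\Lambda=\sum_ia_i$. Since $a_i\le2\int_{x_i/2}^{x_i}\sqrt M$, (7) gives $\Lambda^2\le CK\log K$.

Use $n_i=\lceil5\Lambda a_i/\varepsilon\rceil$ equal ordinary steps on each active block $i$. By (4), their total cost is at most $\sum_i5a_i^2/(2n_i)\le\varepsilon/2$. Their number is at most

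$$5\Lambda^2/\varepsilon+CK\log(K/\varepsilon)\le CK\log K/\varepsilon.$$

**Initial interval.** If this interval is $[0,u']$, then $u'\ell_j<\eta/16$ for all $j$, so $u'\Delta\le\eta$. By (5), one ordinary step crosses it at cost at most $\eta^2$.

**Gaps, part (a).** On a gap $[u,u']$, each $j$ satisfies

$$u'\ell_j<\eta/16\qquad\text{or}\qquad u\ell_j>8/\eta. \tag{9}$$

By Lemma 6, each pair of atoms is then near or far in the sense of Lemma 4. One look-ahead step crosses the gap at cost at most $CK\eta$.

The total cost is at most $\varepsilon/2+CK^2\eta$, which is at most $\varepsilon$ when $C_1$ is large. Lemma 2 supplies the schedule.

**Gaps, part (b).** Some $j$ satisfies the second alternative in (9), since an active block precedes the gap. Let $\ell$ be the least such $\ell_j$. Cross the gap with the ordinary steps

$$s\mapsto s'=\min(u',\,e^{s\ell}/\ell).$$

Since $u\ell\ge1$ and $u'\ell\le2\Delta/\sigma$, this takes at most $\log^*(\Delta/\sigma)+1$ steps.

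We bound the cost by (5) and (6), one index $j$ at a time. An index satisfying the first alternative contributes at most $Cu'^2\ell_j^2\le C\eta^2$, by telescoping.

For any other index, put $t=s\ell_j$. Then $s'\ell_j\le(\ell_j/\ell)e^{s\ell}\le e^t$, so the step contributes at most $Ce^{2t-ct^2}$. The values of $t$ at the starts of the steps exceed $8/\eta$ and are at least $1$ apart. Their contributions therefore sum to at most $C\eta$.

The gap again costs at most $CK\eta$. All steps are now ordinary, so they define a dilated matched VP schedule.

In both parts every increment lies in the span of the atoms. The orthogonal projection of $X_N=\sigma y_N$ thus equals that of $\sigma y_0$, which has the right law. ∎

*Proof of Theorem 2.* The schedule takes $n$ equal ordinary steps on $[0,2^{-L}/\sigma]$, and $n$ on each block $[x_i,2x_i]$ with $1\le i\le L$. Since $M(0)\le V\le4^L\sigma^2$, the first interval costs at most $3/(2n)$ by (4).

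Monotonicity gives $x^2M(x)\le\frac83\int_{x/2}^xsM(s)\,ds$. The I-MMSE identity [8], valid whenever $\xi$ has a finite second moment, states that $I(\xi;Y_S)=\int_0^SsM(s)\,ds$. We apply it with $S=1/\sigma$. By (4), the blocks cost at most $20\,I(\xi;a)/(3n)$ in total. ∎

## E Each transition costs a step

*Proof of Theorem 3.* **The mixture.** Write $K=2n$. Let $Q\ge2$ be a large absolute constant, fixed below, and set

$$r_j=Q^j,\qquad r=r_n,\qquad R=\sqrt{d-r^2},\qquad P=10n^2/\varepsilon.$$

If the constant $C$ in the theorem is large enough, then $d\ge2n+2$ and

$$R\ge3nP^2r(P+3r)/\varepsilon. \tag{10}$$

Take orthonormal vectors $e_1,\dots,e_n,f_1,\dots,f_n,g,g'$. The atoms are

$$\xi_{j,\pm}=Re_j\pm r_jf_j+\sqrt{r^2-r_j^2}\;g,\qquad1\le j\le n.$$

They form $n$ distant pairs with geometrically increasing widths, and they all have norm $\sqrt d$.

**Normal form.** Consider an admissible schedule with error at most $\varepsilon\le\varepsilon_0$. The $g'$ coordinate of $X_N$ is $\mathcal N(0,\kappa^2)$, where $\kappa=\alpha_0\prod_kA_k\ge0$. For small $\varepsilon_0$ this forces $\kappa\in[1/2,2]$. In particular every $A_k$ is positive.

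Put $y_k=X_k/(\alpha_0\prod_{i<k}A_i)$. By Lemma 1, and because the atoms have equal norms and weights,

$$y_0\sim\mathcal N(0,\mathrm{Id}),\qquad y_{k+1}=y_k+h_k\frac{\sum_\xi\xi\,e^{c_ky_k\cdot\xi}}{\sum_\xi e^{c_ky_k\cdot\xi}},\qquad X_N=\kappa y_N, \tag{11}$$

for some deterministic $h_k,c_k\ge0$.

Let $H=\sum_kh_k$. Along $n^{-1/2}\sum_je_j$, the output has the law of $\kappa(Z+HR/\sqrt n)$, and the target has the law of $Z+R/\sqrt n$. Since $R/\sqrt n\ge100$, these laws would be far apart if $H>3$. Hence $H\le3$.

**Reduction to one dimension.** For $x\in\mathbb R^d$, define

$$j(x)=\arg\max_jx\cdot e_j,\qquad v(x)=|x\cdot f_{j(x)}|,\qquad\mathcal T=\{x:\ |x\cdot e_i|\le P\text{ for all }i\ne j(x)\}.$$

Under $\mu$, outside an event of probability $\varepsilon$, the sample lies in $\mathcal T$ and $j(x)$ is the index of its pair. So the law of $(j(x),v(x))$ is within $\varepsilon$ of that of $(J,|r_J+Z|)$, where $J$ is uniform and independent of $Z$.

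For the sampler, take $J=j(y_0)$ and $Z=y_0\cdot f_J$. These are again independent, uniform and standard normal. Let $\Omega$ be the event that:

- the projection of $y_0$ on the span of the $e_j$, the $f_j$ and $g$ has norm at most $P$;
- $y_0\cdot(e_J-e_i)\ge1/P$ for all $i\ne J$;
- $|Z|\ge1/P$.

A union bound gives $\mathbb P(\Omega^c)\le(2n+1)/P^2+(n^2+1)/P\le\varepsilon$.

Let $w_{k,j}$ be the normalized weight of pair $j$ in (11). On $\Omega$, the bound $H\le3$ gives $|y_k\cdot(\xi_{j,\pm}-Re_j)|\le r(P+3r)$ for all $k$ and $j$. By (10), $R/P\ge2r(P+3r)$. So whenever $y_k\cdot(e_J-e_i)\ge1/P$, we have $w_{k,J}\ge w_{k,i}$, and this lead does not decrease in the next step. By induction, $j(X_N)=J$ on $\Omega$.

The quantity $v_k=|y_k\cdot f_J|$ satisfies

$$v_{k+1}=v_k+h_kw_{k,J}\,r_J\tanh(c_kr_Jv_k).$$

Let $F_j$ be the composition, over $k=0,\dots,N-1$, of the maps

$$v\mapsto v+h_kr_j\tanh(c_kr_jv). \tag{12}$$

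These maps fix $0$ and are increasing and concave on $[0,\infty)$, and the same holds for $F_j$. Let $\bar v_k$ be their iterates for $j=J$, started at $|Z|$. Since $w_{k,J}\le1$, we have $v_k\le\bar v_k$. Thus

$$j(X_N)=J\quad\text{and}\quad v(X_N)\le\kappa F_J(|Z|)\qquad\text{with probability at least }1-\varepsilon. \tag{13}$$

For the reverse inequality, work on $\Omega\cap\{X_N\in\mathcal T\}$, which has probability at least $1-3\varepsilon$. For $i\ne J$ we have $R\sum_kh_kw_{k,i}=(y_N-y_0)\cdot e_i\le3P$. Therefore

$$\delta_k:=rP\sum_{l<k}h_l(1-w_{l,J})\le\frac{3nP^2r}{R}\le\frac{\varepsilon}{P+3r}.$$

We claim that $v_k\ge(1-\delta_k)\bar v_k$. This holds for $k=0$. If it holds for $k$, then concavity of (12) and $\bar v_{k+1}\ge1/P$ give

$$v_{k+1}\ge(1-\delta_k)\bar v_{k+1}-rh_k(1-w_{k,J})\ge(1-\delta_{k+1})\bar v_{k+1}.$$

Since $\bar v_N\le P+3r$ and $\kappa\le2$,

$$j(X_N)=J\quad\text{and}\quad v(X_N)\ge\kappa F_J(|Z|)-2\varepsilon\qquad\text{with probability at least }1-3\varepsilon. \tag{14}$$

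**Part (a): half of the maps $F_j$ must bend.** Let $\psi(t)=\Phi^{-1}(2\Phi(t)-1)$ for $t>0$, so that $\mathbb P(|Z|\le t)=\Phi(\psi(t))$. This function is strictly increasing. It is not affine, since $\psi(0+)=-\infty$. Fix $0<t_1<\dots<t_5$ such that its chord slopes on $[t_3,t_4]$ and $[t_4,t_5]$ differ.

Call $j$ *good* if $|\kappa F_j(t_i)-r_j-\psi(t_i)|\le\gamma$ for all five $i$. If $\gamma$ is a small enough absolute constant, there are absolute $C_0,c_0>0$ such that every good $j$ satisfies

$$F_j'(t_2)\le C_0,\qquad\log F_j'(t_3)-\log F_j'(t_5)\ge c_0. \tag{15}$$

Indeed, by concavity $F_j'(t_2)$ is at most the chord slope of $F_j$ on $[t_1,t_2]$. Its chord slopes on $[t_3,t_4]$ and $[t_4,t_5]$ both lie between $F_j'(t_5)$ and $F_j'(t_3)$, and their ratio is bounded away from $1$.

Fix $t\in\{t_1,\dots,t_5\}$. Let $\mathcal B^-$ be the set of $j$ with $\kappa F_j(t)<r_j+\psi(t)-\gamma$. Compare the probabilities, under the sampler and under $\mu$, of the event

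$$\{j(x)\in\mathcal B^-,\ v(x)\le r_{j(x)}+\psi(t)-\gamma\}.$$

By (13),

$$\frac{|\mathcal B^-|}n\big(\Phi(\psi(t))-\Phi(\psi(t)-\gamma)\big)\le3\varepsilon.$$

Similarly, let $\mathcal B^+$ be the set of $j$ with $\kappa F_j(t)>r_j+\psi(t)+\gamma$, and use the event

$$\{j(x)\in\mathcal B^+,\ v(x)\ge r_{j(x)}+\psi(t)+\gamma/2\}.$$

If $4\varepsilon_0\le\gamma$, then (14) gives

$$\frac{|\mathcal B^+|}n\big(\Phi(\psi(t)+\gamma/2)-\Phi(\psi(t))\big)\le5\varepsilon+\Phi(-Q).$$

For small $\varepsilon_0$ and large $Q$, each of these ten sets has at most $n/20$ elements. So at least $n/2$ indices are good.

**Part (a): bending requires a step at the right scale.** Fix a good $j$, and let $\bar v_k(t)$ be the iterates of (12) started at $t>0$. Then

$$F_j'(t)=\prod_k(1+G_k(t)),\qquad G_k(t)=h_kc_kr_j^2\operatorname{sech}^2(c_kr_j\bar v_k(t)).$$

Each $G_k$ is nonnegative and nonincreasing. By (15), $1\le\bar v_k'(t)\le C_0$ for $t\ge t_2$, and

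$$\sum_kG_k(t_2)\le C_0,\qquad\sum_k\big(G_k(t_3)-G_k(t_5)\big)\ge c_0. \tag{16}$$

Let $\eta\in(0,1)$. If $c_kr_j\le\eta$, the bound $|(\log\operatorname{sech}^2)'|\le2$ gives

$$G_k(t_3)-G_k(t_5)\le2\eta C_0t_5\,G_k(t_2).$$

If $c_kr_j\ge1/\eta$, the bounds $e^{-2y}\le\operatorname{sech}^2y\le4e^{-2y}$ for $y\ge0$ give

$$G_k(t_3)-G_k(t_5)\le4e^{-2(t_3-t_2)/\eta}\,G_k(t_2).$$

Choose an absolute $\eta$ for which both coefficients are less than $c_0/C_0$. By (16), some $k$ must have $c_kr_j\in(\eta,1/\eta)$. If $Q>\eta^{-2}$, one $k$ cannot serve two values of $j$. Hence $N\ge n/2=K/4$.

**Part (b).** Now $\kappa=1$, $c_k=u_k$ and $h_k=u_{k+1}-u_k$. So $F_j(1)$ is the Euler endpoint in Lemma 5, with $\theta=0$, $t_k=r_ju_k$ and $T=r_j$. Let $x_j$ be the exact endpoint, and put $E_j=\min(1,\,x_j-F_j(1))$.

Let $N_j$ count the $k$ with $r_ju_k\in(1/2,1)$. Lemma 5 gives $E_j\ge c/(N_j+1)$. Since $Q\ge2$, we have $\sum_jN_j\le N$.

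Consider the event $\{v(x)\le x_{j(x)}-E_{j(x)}\}$. By (13), the sampler gives it probability at least $\mathbb P(|Z|\le1)-\varepsilon$.

The exact flow gives $\mathbb P(|r_j+Z|\le x_j)=\mathbb P(|Z|\le1)$. The density of $|r_j+Z|$ is at least $\phi(1)$ on $[x_j-1,x_j]\subseteq[r_j-1,r_j+1]$. So $\mu$ gives the event probability at most $\mathbb P(|Z|\le1)-\frac{\phi(1)}n\sum_jE_j+\varepsilon$. By Cauchy–Schwarz,

$$3\varepsilon\ge\frac cn\sum_j\frac1{N_j+1}\ge\frac{cn}{N+n}.$$

For small $\varepsilon_0$ this yields $N\ge cK/\varepsilon$. ∎

## F The best dilation for two modes

*Proof of Theorem 4.* The upper bound is Theorem 1(b) with $K=2$ and $\Delta=2\sqrt d$.

For the lower bound, assume by symmetry that $p\ge1/2$, and let $e^{2\theta}=p/(1-p)$. For the mixture (1), $D_u(y)=r\tanh(\theta+u\,r\cdot y)$. Hence $r\cdot X_k/(\sigma\sqrt d)$ follows the recursion of Lemma 5 from a standard normal start, with $t_k=u_k\sqrt d$ and $T=\sqrt d/\sigma$.

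The Euler map and the exact flow are both increasing. The $\Phi(1)$-quantiles of their outputs are therefore $x(T)-E$ and $x(T)$. The target density on $[x(T)-1,x(T)]$ is at least $\phi(1)/2>1/9$. It follows that

$$\varepsilon\ge\min(E,1)/9.$$

The first bound of Lemma 5 now gives $N\ge c/\varepsilon$.

Since $\varepsilon\le1/10$, we also have $E<1$. The second bound of Lemma 5 then gives

$$t_{k+1}\le t_k+2e^{2\theta+2t_k(1+t_k)}.$$

For a large constant $T_0$ depending only on $\theta$, the numbers $q_k=\max(t_k,T_0)^3$ therefore satisfy $q_{k+1}\le e^{q_k}$. Hence $\log^*T\le N+\log^*(T_0^3)$. Since $\log^*T=\log^*d+O_\sigma(1)$, we get $N\ge\log^*d-C$. ∎

## G A schedule captures the joint law of the CW spins

*Proof of Theorem 5.* We take $\sigma=0$ and $\xi=a$. Constants in this proof may depend on $m$. Put

$$b=\operatorname{artanh}m,\qquad q=\Phi^{-1}\big(\tfrac{1+m}2\big),\qquad\lambda=\frac b{2q},\qquad u=\frac\kappa{\sqrt d},$$

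where $\kappa^2=C_2\log(2/\varepsilon)\ge1$ and $C_2$ is large. For $C_m$ large enough, the assumption on $d$ gives $u\le\min(1,q/2,\lambda)$.

**First phase.** Take $n=\lceil3\kappa^2/\varepsilon\rceil$ equal ordinary steps from $0$ to $u$. Since $M(0)\le d$, (4) bounds their cost by $\varepsilon/2$. It remains to analyze one more step, started from the exact state $y=ua+z$.

**Second phase.** Define $\vartheta$ by

$$\mathbb P(y_i>-\vartheta\mid\zeta=1)=(1+m)/2.$$

By symmetry and conditional independence, $(\operatorname{sgn}(y_i+\zeta\vartheta))_{i\le d}$ has exactly the CW law. We construct a step that outputs these signs with high probability.

We have $|\vartheta-q|\le u$. Hence $\vartheta>0$ and $b-\lambda\vartheta\ge b/4$. So

$$h=\vartheta/\tanh(b-\lambda\vartheta)$$

is positive and bounded in terms of $m$. The map $t\mapsto t+h\tanh(b+\lambda t)$ has slope at least $1$ and vanishes at $-\vartheta$.

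Apply Lemma 2 with $N=n+1$, $u_N=u+h$ and $s_n=\sqrt{\lambda u}\ge u>s_{n-1}$. All spin configurations have the same norm, so the last step is

$$y_i\mapsto y_i+h\big[w\tanh(b+\lambda y_i)+(1-w)\tanh(-b+\lambda y_i)\big],$$

where

$$\frac w{1-w}=\frac p{1-p}\exp\sum_i\chi(y_i),\qquad\chi(t)=\log\frac{\cosh(b+\lambda t)}{\cosh(b-\lambda t)}.$$

The function $\chi$ is odd, with $\chi'>0$ and $|\chi|\le2b$.

Condition on $\zeta=1$. Since $u\le1$, we have $\mathbb E\chi(y_i)=m\,\mathbb E\chi(u+Z)\ge2c_1u$ for some $c_1>0$. By Hoeffding's inequality, $\sum_i\chi(y_i)\ge c_1\kappa\sqrt d$ except with probability $e^{-c\kappa^2}$. On that event, $1-w\le p^{-1}e^{-c_1\kappa\sqrt d}$.

The $i$th output sign can then differ from $\operatorname{sgn}(y_i+\vartheta)$ only if

$$|y_i+\vartheta|\le2hp^{-1}e^{-c_1\kappa\sqrt d}.$$

The density of $y_i$ is at most $1/2$. So this happens for some $i$ with probability at most $2dhp^{-1}e^{-c_1\kappa\sqrt d}$.

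The case $\zeta=-1$ is symmetric, with $1-p$ in place of $p$. Averaging over $\zeta$ and using $1\le\kappa\le\sqrt d$, the probability of any wrong sign is at most

$$e^{-c\kappa^2}+4dh\,e^{-c_1\kappa\sqrt d}\le Ce^{-c'\kappa^2}.$$

For large $C_2$ this is at most $\varepsilon/2$. Adding the cost of the first phase proves the theorem. ∎
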